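\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

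\title{A Riccati-free solution of the time-invariant discrete-time LQ problem with indefinite cost and two-sided boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve in closed form the finite-horizon linear-quadratic problem for time-invariant discrete-time systems with affine constraints that couple the two end-points. The weights are arbitrary symmetric matrices and the horizon $T$ is any positive integer. The system may be uncontrollable or implicit, the extended symplectic pencil may be singular, and no Riccati equation is assumed to be solvable. For a state of dimension $n$, we prove that an optimal solution exists if and only if a $2n\times2n$ linear equation is solvable and an explicit integer vanishes. This integer is obtained from matrices of order at most $4n$ and from a count of the $T$-th roots of unity in fixed arcs. All optimal solutions are then given by nonrecursive formulae. We also obtain a sharp bound on the horizons for which solutions can exist when the frequency-domain inequality fails on an arc. Finally, after a preprocessing independent of $T$, existence is decided and the optimal cost is computed in $O(n^3\log 2T)$ exact arithmetic operations and sign tests.
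\end{abstract}

\section{Introduction}

The subject of this paper is the discrete-time finite-horizon linear-quadratic (LQ) problem in which the initial and terminal states are jointly weighted and jointly constrained. When the data are time-invariant, one would like to solve it without a recursion over the horizon, by writing all candidate trajectories in terms of a few parameters that are fixed by the boundary conditions.

This programme was carried out for controllable systems in \cite{FMN05} in continuous time and in \cite{FN05} in discrete time. In \cite{FN07} controllability was relaxed to modulus controllability, for a regular extended symplectic pencil. Ferrante and Ntogramatzidis removed both of these requirements in \cite[Theorem 4.1]{FN12}, where all optimal solutions are obtained from one linear equation in $2n$ unknowns. Three assumptions remain in that theorem:
\begin{enumerate}
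\item[(a)] the constrained generalised discrete algebraic Riccati equation (CGDARE) has a solution;
\item[(b)] the running and end-point weights are positive semidefinite;
\item[(c)] the horizon exceeds a certain controllability index.
\end{enumerate}
Assumption (a) can fail for positive definite weights, and it fails on an open set of indefinite problems (Remark \ref{rem:ric}). Without (b) a second difficulty appears. Stationary trajectories need not be optimal, and one must decide whether a quadratic form is nonnegative on a space whose dimension grows with the horizon.

For indefinite weights and an assigned initial state, a necessary and sufficient existence condition is given in \cite{FN15}. Indefinite terminal weights are classified in \cite{BF07} by the largest horizon for which the minimum is finite. For jointly varying end-points, nonnegativity is characterised in \cite{HZ04} through coupled intervals, conjoined bases and implicit Riccati equations, which are conditions to be checked along the whole horizon.

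Our goal is to remove (a), (b) and (c) together while keeping the solution nonrecursive. Theorem \ref{th:main} does so. The linear equation still has $2n$ unknowns, and it is supplemented by an exact formula for the number of negative squares of the cost. The same theorem covers implicit systems. We then derive a sharp bound on the horizon (Theorem \ref{th:bound}) and an exact algorithm with an operation count logarithmic in the horizon (Theorem \ref{th:log}). To our knowledge, no earlier result provides a nonrecursive existence test and parameterisation in this generality.

The tools have the following origins. The Riccati solution is replaced by a splitting of a Lagrangian linear relation. Linear relations were classified by Towber \cite{Tow71}, and partial results for Lagrangian ones are in \cite{Lor15}. Closely related canonical forms, singular blocks included, are known for bilinear forms \cite{HS06} and for complex selfadjoint relations \cite{RW26}. Theorem \ref{th:dec} belongs to this family. We prove it directly, since we need a real form that is adapted to the direction of time and is constructed by rational operations. The Fourier decomposition of a periodic index is due to Bott \cite{Bott56}. The comparison of indices under a change of boundary conditions is also classical \cite{Hes51}; see \cite{ABB22} for comparison and iteration formulae in continuous-time optimal control, and \cite{BB22} for index algorithms for block Jacobi matrices. We prove the versions we use, because they must hold with no controllability or nondegeneracy assumption.

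A running example accompanies the development. Its pencil is singular, its cost is indefinite and its CGDARE has no solution.

\section{Statement of the problem}

Transposition is denoted by $\top$, so that $A^T$ is always a power. We write $(x;y)$ for a stacked vector and $\dagger$ for the Moore-Penrose inverse. The {\em index} of a symmetric or Hermitian form or matrix, denoted by $\ind$, is its number of negative squares. Void matrices are allowed.

Consider the system and the running weight
\begin{equation}\label{sys}
x(t+1)=A\,x(t)+B\,u(t),\qquad \Pi=\mat{Q&S\\S^\top&R}=\Pi^\top,
\end{equation}
with $x(t)\in\real^n$ and $u(t)\in\real^m$. With $w(t)\triangleq(x(t);u(t))$, $F\triangleq[\,I\;\;O\,]$ and $G\triangleq[\,A\;\;B\,]$, the dynamics on a horizon $T\ge1$ read
\begin{equation}\label{dyn}
x(t)=F\,w(t),\qquad x(t+1)=G\,w(t),\qquad t\in\{0,\ldots,T-1\}.
\end{equation}
From now on $F,G\in\real^{n\times k}$ and $\Pi=\Pi^\top\in\real^{k\times k}$ are {\em arbitrary}, and $\Sigma\triangleq(F,G,\Pi)$. This includes every implicit system $E\,x(t+1)=A\,x(t)+B\,u(t)$, square or not: let $w(t)$ be the coordinates of $(x(t);u(t);x(t+1))$ in a basis of $\ker[\,A\;\;B\;\;{-E}\,]$.

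Let $y\triangleq(x(0);x(T))$. Let $V\in\real^{q\times2n}$ have full row rank, and let $v\in\real^q$, $H=H^\top\in\real^{2n\times2n}$ and $f\in\real^{2n}$.

\begin{problem}\label{pro}
Minimise
\[
J\triangleq\sum_{t=0}^{T-1}w^\top(t)\,\Pi\,w(t)+y^\top H\,y+2f^\top y
\]
subject to (\ref{dyn}) and $V\,y=v$.
\end{problem}

Up to an additive constant, the problem in \cite{FN12} is the case (\ref{sys}) with $\Pi\ge0$, $H\ge0$ and $f\in\ima H$.

Let $\cW_T$ be the space of trajectories, i.e., of sequences $w=(w(0),\ldots,w(T-1))$ with $G\,w(t-1)=F\,w(t)$ for $0<t<T$. Define
\[
a(w,\tilde w)\triangleq\sum_{t=0}^{T-1}w^\top(t)\,\Pi\,\tilde w(t),\qquad b\,w\triangleq(F\,w(0);G\,w(T-1))=y .
\]
We denote by $\iota_T$ the index of $a(w,w)+(bw)^\top H\,(bw)$ on $\{w\in\cW_T: V b\,w=0\}$. We denote by $\iota^0_T$ the index of $a$ on $\{w\in\cW_T:bw=0\}$, which corresponds to fixed end-points. Let $K$ be a basis matrix of $\ker V$. The following form of the Lagrange conditions extends \cite[Lemma 3]{FN07}.

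\begin{lemma}\label{lem:opt}
Let $w\in\cW_T$ and $y=bw$.
\begin{description}
\item[(i)] A vector $\mu=(\lambda(0);-\lambda(T))$ satisfies $a(w,\tilde w)=\mu^\top b\,\tilde w$ for all $\tilde w\in\cW_T$ if and only if there exist $\lambda(1),\ldots,\lambda(T-1)\in\real^n$ such that
\begin{equation}\label{cos}
\Pi\,w(t)=F^\top\lambda(t)-G^\top\lambda(t+1),\qquad t\in\{0,\ldots,T-1\}.
\end{equation}
\item[(ii)] The trajectory $w$ solves Problem \ref{pro} if and only if $\iota_T=0$ and there exist $\lambda(0),\ldots,\lambda(T)$ satisfying (\ref{cos}) and
\begin{equation}\label{bc}
V\,y=v,\qquad K^\top(\mu+H\,y+f)=0 .
\end{equation}
\end{description}
\end{lemma}

\begin{proof}
The functional $\tilde w\mapsto a(w,\tilde w)-\mu^\top b\tilde w$ on $\real^{kT}$ vanishes on $\cW_T$ exactly when it has the form $\sum_{t=1}^{T-1}\lambda^\top(t)\,(F\tilde w(t)-G\tilde w(t-1))$. Comparing coefficients gives (i).

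A point minimises a quadratic function on an affine set exactly when it is stationary and the quadratic part is nonnegative on the direction space. The latter condition is $\iota_T=0$. Stationarity means that $a(w,\cdot)+(Hy+f)^\top b$ vanishes on $\cW_T\cap\ker Vb$, i.e., that it equals $\psi^\top Vb$ on $\cW_T$ for some $\psi\in\real^q$. Now apply (i) with $\mu=V^\top\psi-Hy-f$, and use $\ima V^\top=\ker K^\top$.
\end{proof}

\section{A decomposition of the extended symplectic system}

Equations (\ref{dyn}) and (\ref{cos}) form the extended symplectic system. Its pencil is
\[
N-z\,M\triangleq\mat{\Pi&z\,G^\top-F^\top\\G-z\,F&O},
\]
which in the case (\ref{sys}) is the pencil of \cite{FN12} with rows and columns permuted. Let $C\triangleq[\,F^\top\;\;G^\top\;\;\Pi\,]^\top$. Let $\cL$ be the space of pairs $(p,p')$, with $p=(x;\lambda)$ and $p'=(x';\lambda')$, for which the equation
\begin{equation}\label{step}
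C\,w=(x;\,x';\,F^\top\lambda-G^\top\lambda')
\end{equation}
has a solution $w$. Thus $\cL$ describes one step of the extended symplectic system. Put $\Omega_j\triangleq\smat{O&I_j\\-I_j&O}$ and $\langle p,\tilde p\rangle\triangleq p^\top\Omega_n\,\tilde p$.

\begin{lemma}\label{lem:lag}
The space $\cL$ has dimension $2n$, and it is its own orthogonal complement for the nondegenerate form $\langle p,\tilde p\rangle-\langle p',\tilde p'\rangle$ on $\real^{4n}$.
\end{lemma}

\begin{proof}
For two elements of $\cL$, the form equals
\[
w^\top(F^\top\tilde\lambda-G^\top\tilde\lambda')-(F^\top\lambda-G^\top\lambda')^\top\tilde w=w^\top\Pi\,\tilde w-w^\top\Pi\,\tilde w=0.
\]
The matrix $[\,\Pi\;\;{-F^\top}\;\;G^\top]$ has the same rank as $C$, so the solutions $(w,\lambda,\lambda')$ of $\Pi w=F^\top\lambda-G^\top\lambda'$ form a space of dimension $2n+\dim\ker C$. The map that sends such a solution to $((Fw;\lambda),(Gw;\lambda'))$ is onto $\cL$, and its kernel is isomorphic to $\ker C$. Hence $\dim\cL=2n$, and the claim follows.
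\end{proof}

The next result takes the place of the triangular form that is built in \cite{FN12} from a Riccati solution. The change of coordinates is now allowed to mix the state and the co-state in both directions.

\begin{theorem}\label{th:dec}
For every $\Sigma$ there exist integers $d,r\ge0$ with $d+r=n$, a real matrix $U$ with $U^\top\Omega_nU=\diag\{\Omega_d,\Omega_r\}$, a real matrix $\Phi$ with $\Phi^\top\Omega_d\Phi=\Omega_d$, a nilpotent $A_0\in\real^{r\times r}$ and a full column rank $B_0\in\real^{r\times m_0}$ with the following property. In the coordinates $p=U(\zeta;\xi;\eta)$, where $\zeta\in\real^{2d}$ and $\xi,\eta\in\real^r$, a pair $(p,p')$ belongs to $\cL$ if and only if
\begin{equation}\label{nf}
\zeta'=\Phi\,\zeta,\qquad \xi'-A_0\,\xi\in\ima B_0,\qquad \eta=A_0^\top\eta',\qquad B_0^\top\eta'=0 .
\end{equation}
These matrices are obtained from $\Sigma$ by finitely many arithmetic operations and zero tests.
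\end{theorem}

\begin{proof}
In this proof $\perp$ refers to $\langle\cdot,\cdot\rangle$.

{\em Step 1: an isotropic subspace.} For a subspace $\cS\subseteq\real^{2n}$ let
\[
\cL^{-1}\cS\triangleq\{p:\ (p,p')\in\cL\text{ for some }p'\in\cS\}.
\]
We have $p\in(\cL^{-1}\cS)^\perp$ exactly when $(p,0)$ is orthogonal to $\cL\cap(\real^{2n}\times\cS)$. By Lemma \ref{lem:lag}, this means that $(p,0)\in\cL+(\{0\}\times\cS^\perp)$. Therefore
\begin{equation}\label{dual}
(\cL^{-1}\cS)^\perp=\cL^{-1}(\cS^\perp).
\end{equation}
Let $\cB_0\triangleq\{0\}$ and $\cB_{j+1}\triangleq\cL^{-1}\cB_j$. This sequence is nondecreasing. Each $\cB_j$ is isotropic by induction, because $\langle p,\tilde p\rangle=\langle p',\tilde p'\rangle$ on $\cL$. Hence $\dim\cB_j\le n$, and $\cB\triangleq\cB_n$ satisfies $\cL^{-1}\cB=\cB\subseteq\cB^\perp$. By (\ref{dual}), $\cL^{-1}(\cB^\perp)=\cB^\perp$. Set $r\triangleq\dim\cB$ and $d\triangleq n-r$.

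{\em Step 2: the matrices $\Phi$, $A_0$, $B_0$.} Take a basis of $\cB^\perp$ adapted to $\cB_1\subseteq\cdots\subseteq\cB_n\subseteq\cB^\perp$. For each basis vector $p$ choose $p'\in\cB^\perp$ with $(p,p')\in\cL$, taking $p'\in\cB_{j-1}$ if $p\in\cB_j\setminus\cB_{j-1}$. This defines a linear map $\Gamma:\cB^\perp\to\cB^\perp$ whose graph lies in $\cL$, and $\Gamma^n\cB=\{0\}$. Conversely, $\Gamma^jp=0$ implies $p\in\cB_j\subseteq\cB$. Thus $\ker\Gamma^n=\ker\Gamma^{2n}=\cB$, so that
\[
\cB^\perp=\cB\oplus\cZ,\qquad \cZ\triangleq\ima\Gamma^n,
\]
with both summands $\Gamma$-invariant. The radical of $\langle\cdot,\cdot\rangle$ on $\cB^\perp$ is $\cB$. Hence $\cZ$ is a symplectic subspace of dimension $2d$, and $\cB$ is a Lagrangian subspace of $\cZ^\perp$.

Choose a symplectic basis of $\cZ$, and complete a basis of $\cB$ to a symplectic basis of $\cZ^\perp$. This gives coordinates $(\zeta;\xi;\eta)$ in which $\cB=\{\zeta=0,\ \eta=0\}$ and
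\[
\langle p,\tilde p\rangle=\zeta^\top\Omega_d\,\tilde\zeta+\xi^\top\tilde\eta-\eta^\top\tilde\xi .
\]
Let $\Phi$ and $A_0$ represent $\Gamma|_{\cZ}$ and $\Gamma|_{\cB}$. Then $A_0$ is nilpotent, and $\Phi$ is symplectic because $\Gamma$ preserves the form. Let $B_0$ be a basis matrix of $\{\xi':(0,(0;\xi';0))\in\cL\}$. Then $\cL$ contains the subspace
\[
\cL_0\triangleq\big\{\big((\zeta;\xi;0),(\Phi\zeta;A_0\xi+B_0s;0)\big):\ \zeta\in\real^{2d},\ \xi\in\real^r,\ s\in\real^{m_0}\big\},
\]
of dimension $2d+r+m_0$.

{\em Step 3: the rest of $\cL$.} Every $(p,p')\in\cL$ is orthogonal to $\cL_0$. This says that
\[
\zeta^\top\Omega_d\tilde\zeta-\eta^\top\tilde\xi=\zeta'^\top\Omega_d\Phi\tilde\zeta-\eta'^\top(A_0\tilde\xi+B_0\tilde s)\qquad\text{for all }\tilde\zeta,\tilde\xi,\tilde s,
\]
which gives the first, third and fourth conditions in (\ref{nf}). Consider the map $\cL\to\ker B_0^\top$, $(p,p')\mapsto\eta'$. If $\eta'=0$ then $\eta=0$, and subtracting $(p,\Gamma p)$ shows that $\xi'-A_0\xi\in\ima B_0$. So the kernel of the map is $\cL_0$. Its rank is then $r-m_0$, and it is onto.

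The Euclidean orthogonal projection of $\xi'-A_0\xi$ on $\ker B_0^\top$ vanishes on $\cL_0$. Therefore on $\cL$ it equals $\Delta\eta'$ for a linear map $\Delta$ of $\ker B_0^\top$ into itself, which we extend by zero on $\ima B_0$. Hence $\cL$ satisfies (\ref{nf}) with the second condition replaced by
\begin{equation}\label{coupled}
\xi'-A_0\,\xi-\Delta\,\eta'\in\ima B_0 .
\end{equation}
These conditions define a space of dimension $2n$, so they characterise $\cL$. Substituting them in $\langle p,\tilde p\rangle=\langle p',\tilde p'\rangle$ gives $\eta'^\top(\Delta^\top-\Delta)\tilde\eta'=0$ for all $\eta',\tilde\eta'\in\ker B_0^\top$. Thus $\Delta$ is symmetric.

{\em Step 4: decoupling.} The symmetric matrix $W\triangleq\sum_{j=0}^{r-1}A_0^j\Delta(A_0^\top)^j$ satisfies $W-A_0WA_0^\top=\Delta$. The substitution $\hat\xi\triangleq\xi-W\eta$ preserves the form. Since $\eta=A_0^\top\eta'$, it gives $\hat\xi'-A_0\hat\xi=\xi'-A_0\xi-\Delta\eta'$, and (\ref{coupled}) becomes the second condition in (\ref{nf}).

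Each step, including the choice of symplectic bases, only involves matrix products and the solution of linear equations.
\end{proof}

We will use twice the following standard fact; for (\ref{bord}) see also \cite{CC84}.

\begin{lemma}\label{lem:iso}
Let $\varphi$ be a symmetric or Hermitian form on a finite-dimensional space $\cV$. Suppose that $\varphi$ vanishes identically on a subspace $\cR$, and let $\cR^\varphi$ be the $\varphi$-orthogonal complement of $\cR$. Then $\ind\varphi=\ind\varphi|_{\cR^\varphi}+\operatorname{codim}\cR^\varphi$. In particular, for $\Theta=\Theta^*$,
\begin{equation}\label{bord}
\ind\mat{\Theta&L^*\\L&O}=\ind\Theta|_{\ker L}+\rank L .
\end{equation}
\end{lemma}

\begin{proof}
Let $l\triangleq\operatorname{codim}\cR^\varphi$. Choose $e_1,\ldots,e_l\in\cR$ and $e'_1,\ldots,e'_l\in\cV$ with $\varphi(e_i,e'_j)=\delta_{ij}$. On their span $\cS$ the form has a matrix $\smat{O&I\\I&*}$, which is invertible and has index $l$. Then $\cV=\cS\oplus\cS^\varphi$ and $\cR^\varphi=\operatorname{span}\{e_i\}\oplus\cS^\varphi$, and the index on $\cR^\varphi$ equals that on $\cS^\varphi$. For (\ref{bord}), let $\cR$ be the space of the second block of coordinates.
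\end{proof}

For $|\omega|=1$ define
\[
\nu(\omega)\triangleq\ind\Pi|_{\ker(G-\omega F)},\qquad \rho\triangleq\int_0^1\nu(e^{2\pi i\theta})\,d\theta,
\]
where the kernel is taken in $\complex^k$. In the case (\ref{sys}), if $\omega$ is not an eigenvalue of $A$, then $\nu(\omega)$ is the number of negative eigenvalues of the Popov function at $\omega$.

Let $0=\theta_0<\theta_1<\cdots<\theta_\ell=1$ consist of $0$, $1$ and those $\theta\in(0,1)$ for which $z=e^{2\pi i\theta}$ is an eigenvalue of $\Phi$ or a point where $G-zF$ falls below its normal rank. There are at most $n$ points of the second kind, so $\ell\le3n+1$.

\begin{lemma}\label{lem:nu}
For every $z\in\complex\setminus\{0\}$,
\begin{equation}\label{ker}
\dim\ker(N-zM)=\dim\ker C+m_0+\dim\ker(\Phi-zI).
\end{equation}
Moreover, $\nu(e^{2\pi i\theta})$ has a constant value $\nu_j$ on each interval $(\theta_{j-1},\theta_j)$.
\end{lemma}

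\begin{proof}
The map $(w;\lambda)\mapsto p=(Fw;\lambda)$ sends $\ker(N-zM)$ onto the set of $p$ such that $(p,zp)$ lies in the complexification of $\cL$. Its kernel is isomorphic to $\ker C$. By (\ref{nf}), such a $p$ has $\eta=zA_0^\top\eta$, so $\eta=0$. The remaining conditions are $\Phi\zeta=z\zeta$ and $\xi\in(zI-A_0)^{-1}\ima B_0$. This proves (\ref{ker}).

For $|\omega|=1$ the matrix
\[
(N-\omega M)\diag\{I_k,\bar\omega I_n\}=\mat{\Pi&(G-\omega F)^*\\G-\omega F&O}
\]
is Hermitian. By (\ref{bord}), its index is $\nu(\omega)+\rank(G-\omega F)$. On each of the arcs it is continuous and has constant rank by (\ref{ker}), so its index is constant. The rank of $G-\omega F$ is constant there as well.
\end{proof}

In particular, the finite nonzero generalised eigenvalues of the pencil are exactly the eigenvalues of $\Phi$.

\begin{remark}\label{rem:ric}
In the case (\ref{sys}), let $R_X\triangleq R+B^\top XB$ and $S_X\triangleq S+A^\top XB$ for $X=X^\top$. The CGDARE is
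\[
X=A^\top XA-S_XR_X^\dagger S_X^\top+Q,\qquad \ker R_X\subseteq\ker S_X .
\]
For $A=Q=R=1$ and $B=S=0$ it reads $X=X+1$, so it can be unsolvable when $\Pi>0$. There is also a frequency-domain obstruction. If $X$ is a solution and $K_X\triangleq R_X^\dagger S_X^\top$, then
\[
\Pi+G^\top XG-F^\top XF=[\,K_X\;\;I\,]^\top R_X\,[\,K_X\;\;I\,].
\]
The form $G^\top XG-F^\top XF$ vanishes on $\ker(G-\omega F)$, and $I+K_X(\omega I-A)^{-1}B$ is invertible for all but finitely many $\omega$. Hence $\nu(\omega)=\ind R_X$ outside a finite set. So there is no solution if the Popov function is invertible, with different indices, at two points of the unit circle that are not eigenvalues of $A$. This condition persists under small perturbations of the data. It holds, for instance, for $A=R=0$ and $B=Q=S=1$.
\end{remark}

\begin{example}\label{ex:1}
We take the system used in \cite{FN12} with a different cost:
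\[
A=\mat{1&1\\0&1},\quad B=\mat{2&0\\1&1},\quad Q=\mat{0&0\\0&3},\quad S=\mat{0&0\\1&1},\quad R=O .
\]
The running cost is $x_2(t)^2+2\,x_2(t)\,x_2(t+1)$. The relation $\cL$ is given by $\lambda_1=\lambda_1'=0$, $x_2'=\lambda_2-x_2$ and $\lambda_2'=-x_2$. This is (\ref{nf}) with
\[
\zeta=(x_2;\lambda_2),\quad \xi=x_1,\quad \eta=\lambda_1,\quad \Phi=\mat{-1&1\\-1&0},\quad A_0=0,\quad B_0=1 .
\]
The pencil is singular by (\ref{ker}). On $\ker(G-e^{2\pi i\theta}F)$ the form $\Pi$ equals $(1+2\cos2\pi\theta)\,|x_2|^2$. Hence $\nu=1$ for $1/3<\theta<2/3$, and $\nu=0$ elsewhere. By Remark \ref{rem:ric}, the CGDARE has no solution. \hfill$\square$
\end{example}

\section{Solution of the LQ problem}

In the coordinates of Theorem \ref{th:dec}, the sequence $p(t)=(x(t);\lambda(t))$ obeys three decoupled systems for $t\in\{0,\ldots,T-1\}$:
\begin{gather*}
\zeta(t+1)=\Phi\,\zeta(t),\qquad \xi(t+1)=A_0\,\xi(t)+B_0\,s(t),\\
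\eta(t)=A_0^\top\eta(t+1),\qquad B_0^\top\eta(t+1)=0,
\end{gather*}
where $s=(s(0);\ldots;s(T-1))$ is free. Let $R_T\triangleq[\,A_0^{T-1}B_0\;\cdots\;A_0B_0\;\;B_0\,]$, and let $P_T$ be the orthogonal projector on $\ima R_T$. Since $A_0^r=O$, at most $r$ blocks of $R_T$ are nonzero, and $R_TR_T^\top$ and $P_T$ do not depend on $T$ for $T\ge r$.

The equations for $\eta$ are equivalent to $\eta(t)=(A_0^\top)^{T-t}\eta(T)$ and $R_T^\top\eta(T)=0$. On the other hand, $\xi(T)-A_0^T\xi(0)=R_Ts$. The vectors $R_Ts$ and $\eta(T)$ thus range over complementary orthogonal subspaces, and both are encoded by the single free vector $\chi\triangleq R_Ts+\eta(T)\in\real^r$. This is why short horizons need no separate treatment.

It follows that the solutions of the three systems are exactly
\begin{equation}\label{par1}
\begin{aligned}
\zeta(t)&=\Phi^t\zeta_0, &\qquad \eta(t)&=(A_0^\top)^{T-t}(I-P_T)\,\chi,\\
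\xi(t)&=A_0^t\xi_0+\sum_{j=1}^{\min\{t,r\}}A_0^{j-1}B_0\,s(t-j), & s&=R_T^\top(R_TR_T^\top)^\dagger\chi+\bar s,
\end{aligned}
\end{equation}
where $c\triangleq(\zeta_0;\xi_0;\chi)\in\real^{2n}$ and $\bar s\in\ker R_T$ are arbitrary. By (\ref{step}), the solutions of (\ref{dyn}) and (\ref{cos}) are then exactly
\begin{equation}\label{par2}
\mat{x(t)\\\lambda(t)}=U\mat{\zeta(t)\\\xi(t)\\\eta(t)},\qquad
w(t)=C^\dagger\mat{x(t)\\x(t+1)\\F^\top\lambda(t)-G^\top\lambda(t+1)}+\bar w(t),
\end{equation}
with arbitrary $\bar w(t)\in\ker C$. In the case (\ref{sys}), $u(t)$ consists of the last $m$ entries of $w(t)$.

\subsection{Boundary conditions}

The end-points depend on $c$ alone. Indeed, $p(0)=U\Psi^-c$ and $p(T)=U\Psi^+c$, where
\[
\Psi^-\triangleq\mat{I&O&O\\O&I&O\\O&O&(A_0^\top)^T(I-P_T)},\qquad
\Psi^+\triangleq\mat{\Phi^T&O&O\\O&A_0^T&P_T\\O&O&I-P_T}.
\]
Let $U_x$ and $U_\lambda$ consist of the first and the last $n$ rows of $U$. Then $y=Y_Tc$ and $\mu=Z_Tc$, with
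\[
Y_T\triangleq\mat{U_x\Psi^-\\U_x\Psi^+},\qquad Z_T\triangleq\mat{U_\lambda\Psi^-\\-U_\lambda\Psi^+}.
\]
The conditions (\ref{bc}) become the $2n\times2n$ linear equation
\begin{equation}\label{lin}
\mat{V\,Y_T\\K^\top(Z_T+H\,Y_T)}c=\mat{v\\-K^\top f}.
\end{equation}

We also need the end-points of all trajectories, stationary or not. Let $D_T$ be the matrix $Y_T$ of the triple $(F,G,O)$. For that triple every trajectory satisfies (\ref{cos}) with $\lambda=0$, so $\ima D_T=b\,\cW_T$. In particular, Problem \ref{pro} is feasible exactly when $v\in\ima VD_T$. Only the image of $D_T$ will matter, so in the case (\ref{sys}) one may use instead $\smat{I&O\\A^T&L}$ with $L=[\,B\;\;AB\;\cdots\;A^{\min\{T,n\}-1}B\,]$.

\subsection{The index of the cost}

It remains to compute $\iota_T$. We first show that, apart from a term independent of $V$ and $H$, it is determined by $D_T$, $Y_T$ and $Z_T$. The next lemma is a matrix version of the classical restriction formula for the index \cite{Hes51}.

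\begin{lemma}\label{lem:ind}
Let $a$ be a symmetric form on a finite-dimensional real space $\cW$, let $b:\cW\to\real^l$ be linear, and let $\iota^0\triangleq\ind a|_{\ker b}$. Let $D,Y,Z$ be matrices such that
\[
\ima D=\ima b,\qquad \ima\mat{Y\\Z}=\big\{(bw;\mu):\ a(w,\tilde w)=\mu^\top b\tilde w\ \text{ for all }\tilde w\in\cW\big\}.
\]
Then $Y^\top Z$ is symmetric. For every $V$ and $H=H^\top$, the index of $a(w,w)+(bw)^\top H(bw)$ on $\ker Vb$ equals $\iota^0+\rank D-\rank Y+\gamma(V,H)$, where
\begin{equation}\label{gam}
\gamma(V,H)\triangleq\ind\mat{Y^\top(Z+HY)&(VY)^\top\\VY&O}-\rank VD .
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi$ be the form in question, $\cV\triangleq\ker Vb$, and $\cE\triangleq\{w:\ a(w,\ker b)=0\}$. Say that $w$ and $c$ are associated if $bw=Yc$ and $a(w,\cdot)=(Zc)^\top b$. A vector $w$ is associated with some $c$ exactly when $w\in\cE$, and every $c$ is associated with some $w$. In particular, $b\,\cE=\ima Y$. For associated pairs, $a(w,\tilde w)=c^\top Z^\top Y\tilde c$, so $Y^\top Z$ is symmetric.

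The space of associated pairs with $w\in\cV$ projects onto $\cV\cap\cE$ and onto $\ker VY$. The forms $\varphi$ and $Y^\top(Z+HY)$ pull back to the same form on it. Pulling back by a surjection preserves the index, so (\ref{bord}) gives
\begin{equation}\label{aux}
\ind\varphi|_{\cV\cap\cE}=\gamma(V,H)+\rank VD-\rank VY .
\end{equation}

Note that $\varphi(w,\tilde w)=a(w,\tilde w)$ whenever $\tilde w\in\ker b$. Let $\cR\triangleq\cE\cap\ker b$, and write $\ker b=\cS\oplus\cR$. The form $\varphi$ is nondegenerate on $\cS$, with index $\iota^0$. Hence $\cV=\cS\oplus\cV'$, where $\cV'$ is the $\varphi$-orthogonal complement of $\cS$ in $\cV$. The form vanishes on $\cR\subseteq\cV'$, and the $\varphi$-orthogonal complement of $\cR$ in $\cV'$ is $\cV\cap\cE$. Lemma \ref{lem:iso} yields
\[
\ind\varphi|_{\cV}=\iota^0+\ind\varphi|_{\cV\cap\cE}+\dim\cV'-\dim(\cV\cap\cE).
\]
The map $b$ sends $\cV'$ onto $\ker V\cap\ima D$ and $\cV\cap\cE$ onto $\ker V\cap\ima Y$, in both cases with kernel $\cR$. Thus
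\[
\dim\cV'-\dim(\cV\cap\cE)=(\rank D-\rank VD)-(\rank Y-\rank VY),
\]
and (\ref{aux}) completes the proof.
\end{proof}

By Lemma \ref{lem:opt}(i) and (\ref{par1}-\ref{par2}), the matrices $D_T,Y_T,Z_T$ satisfy these hypotheses on $\cW_T$. Denoting the corresponding function (\ref{gam}) by $\gamma_T$, we obtain
\begin{equation}\label{kap}
\iota_T=\kappa_T+\gamma_T(V,H),\qquad \kappa_T\triangleq\iota^0_T+\rank D_T-\rank Y_T .
\end{equation}
The number $\kappa_T$ can be found from any one boundary condition whose index is known. Following Bott \cite{Bott56}, we use the periodic one.

\begin{lemma}\label{lem:bott}
Let $|\sigma|=1$. The index of $\sum_t w^*(t)\,\Pi\,w(t)$ on the complex trajectories with $x(T)=\sigma x(0)$ is $\sum_{\omega^T=\sigma}\nu(\omega)$.
\end{lemma}

\begin{proof}
The sequences $(\omega^t)_{0\le t<T}$ with $\omega^T=\sigma$ form an orthogonal basis of $\complex^T$. Write $w(t)=\sum_\omega\omega^t\hat w_\omega$, and use the same expression to define $w(T)=\sigma w(0)$. The constraints are $Gw(t)=Fw(t+1)$ for $0\le t<T$, that is, $(G-\omega F)\hat w_\omega=0$ for every $\omega$. The form equals $T\sum_\omega\hat w_\omega^*\Pi\,\hat w_\omega$.
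\end{proof}

Complexification preserves the index. Hence, for $V=V_{\rm per}\triangleq[\,I_n\;\;{-I_n}\,]$ and $H=O$, the index is $\beta_T\triangleq\sum_{\omega^T=1}\nu(\omega)$, and (\ref{kap}) gives $\kappa_T=\beta_T-\gamma_T(V_{\rm per},O)$. Counting the integers in each interval $(T\theta_{j-1},T\theta_j)$, we get from Lemma \ref{lem:nu}
\begin{equation}\label{beta}
\beta_T=\sum_{j=1}^{\ell}\nu_j\big(\lceil T\theta_j\rceil-\lfloor T\theta_{j-1}\rfloor-1\big)+\sum_{\substack{1\le j\le\ell\\T\theta_j\in\mathbb Z}}\nu(e^{2\pi i\theta_j}).
\end{equation}
Each sum has at most $3n+1$ terms, and the numbers $\theta_j$, $\nu_j$ and $\nu(e^{2\pi i\theta_j})$ depend only on $\Sigma$. We can now state the main result.

\begin{theorem}\label{th:main}
For all data of Problem \ref{pro} and every $T\ge1$, the following hold.
\begin{description}
\item[(i)] With $\gamma_T$ and $\beta_T$ given by (\ref{gam}) and (\ref{beta}),
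\begin{equation}\label{index}
\iota_T=\beta_T+\gamma_T(V,H)-\gamma_T(V_{\rm per},O).
\end{equation}
\item[(ii)] An optimal solution exists if and only if the integer (\ref{index}) is zero and (\ref{lin}) is solvable. If none exists, the problem is infeasible when $v\notin\ima VD_T$, and its infimum is $-\infty$ otherwise.
\item[(iii)] When optimal solutions exist, they are exactly the trajectories (\ref{par1}-\ref{par2}) in which $c$ solves (\ref{lin}), $\bar s\in\ker R_T$ and $\bar w(t)\in\ker C$. The optimal cost is
\[
c^\top Y_T^\top\big((Z_T+HY_T)\,c+2f\big).
\]
\end{description}
\end{theorem}

\begin{proof}
Substituting $\kappa_T=\beta_T-\gamma_T(V_{\rm per},O)$ in (\ref{kap}) gives (i). We have shown that (\ref{par1}-\ref{par2}) lists all solutions of (\ref{dyn}) and (\ref{cos}), and that on them (\ref{bc}) is equivalent to (\ref{lin}). Lemma \ref{lem:opt}(ii) then gives the existence criterion and the set of optimal solutions. A quadratic function that is bounded below on a nonempty affine set attains its infimum, which completes (ii). The value of the cost follows from $a(w,w)=\mu^\top y$, see Lemma \ref{lem:opt}(i).
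\end{proof}

If $\Pi\ge0$ and $H\ge0$, then $\iota_T=0$ by definition and only (\ref{lin}) remains. So in the setting of \cite[Theorem 4.1]{FN12} we obtain the same kind of description, now without a Riccati solution and for every horizon.

\begin{example}
In Example \ref{ex:1}, impose $x(0)=x(T)$ and take $H=\alpha I_4$ and $f=-\alpha\,(h;0)$, with $\alpha>0$ and $h=(h_1;h_2)$. Up to a constant, the end-point cost is $\alpha(\|x(0)-h\|^2+\|x(T)\|^2)$. Here $P_T=1$ and $c=(x_2(0);\lambda_2(0);x_1(0);x_1(T))$. Since $\Phi^3=I$, for $T\equiv0,1,2\pmod 3$ respectively,
\[
(x_2(T);\lambda_2(T))=(c_1;c_2),\qquad(c_2-c_1;-c_1),\qquad(-c_2;c_1-c_2).
\]
On $\ker VY_T$ we have $\lambda_2(0)-\lambda_2(T)=\delta c_1$, with $\delta=0,3,-3$ respectively. On this subspace, therefore,
\[
c^\top Y_T^\top Z_Tc=\delta c_1^2,\qquad c^\top Y_T^\top(Z_T+HY_T)c=(\delta+2\alpha)c_1^2+2\alpha c_3^2 .
\]
Since $V=V_{\rm per}$, the rank terms in (\ref{index}) cancel after using (\ref{bord}). We get $\iota_T=\beta_T-1$ if $T\equiv2$ and $\alpha\ge3/2$, and $\iota_T=\beta_T$ otherwise. Here $\beta_T$ is the number of integers strictly between $T/3$ and $2T/3$. Equation (\ref{lin}) reduces to
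\[
VY_Tc=0,\qquad 2c_3=h_1,\qquad(\delta+2\alpha)c_1=\alpha h_2 .
\]
Hence solutions exist for $T=1$ and $T=3$, and for no $T\ge4$. For $T=2$ they exist exactly when $\alpha>3/2$, or $\alpha=3/2$ and $h_2=0$. For $\alpha=1$, say, the set of solvable horizons is $\{1,3\}$.

For $T=3$ the optimal trajectories are
\[
x(0)=x(3)=h/2,\qquad x_2(1)=c_2-h_2/2,\qquad x_2(2)=-c_2,
\]
with $c_2$, $x_1(1)$ and $x_1(2)$ arbitrary and $u(t)=B^{-1}(x(t+1)-Ax(t))$. As a check, the total running cost of a periodic trajectory is in this case $(x_2(0)+x_2(1)+x_2(2))^2$. \hfill$\square$
\end{example}

\begin{remark}
The matrix power in (\ref{index}) reflects the nature of the problem. Take $F=I$, $G=A$, $\Pi=O$ and $f=0$. Constrain $x(0)$ to be a multiple of the first unit vector $e_1$, and let $y^\top Hy=x_1(0)\,g^\top x(T)$ with $g\in\real^n$. A minimum exists exactly when $g^\top A^Te_1\ge0$. So the set of solvable horizons can be the nonnegativity set of any real linear recurrent sequence.
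\end{remark}

\section{Dependence on the horizon}

Nonnegativity of the cost on all horizons is classically related to a frequency-domain inequality \cite{Wil71}, which in our notation is $\rho=0$. The next theorem says how long a solvable horizon can be when this inequality fails on a fraction $\rho$ of the unit circle.

\begin{theorem}\label{th:bound}
For all data of Problem \ref{pro} and every $T\ge1$,
\[
\rho\,T-n\le\iota^0_T\le\rho\,T,\qquad \rho\,T-n\le\iota_T\le\rho\,T+2n-q .
\]
In particular, an optimal solution can exist only if $\rho\,T\le n$. For every $n\ge1$ and $T\ge2$ there is a solvable problem of the form (\ref{sys}) with $\rho\,T=n$.
\end{theorem}

\begin{proof}
The complex trajectories with $y=0$ have codimension at most $n$ among those with $x(T)=\sigma x(0)$. By Lemma \ref{lem:bott}, for $\sigma=e^{2\pi i\theta}$,
\[
\iota^0_T\le\sum_{j=0}^{T-1}\nu\big(e^{2\pi i(\theta+j)/T}\big)\le\iota^0_T+n .
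\]
The integral of the middle term over $\theta\in[0,1]$ is $\rho T$, which gives the first pair of inequalities. The second follows from $\iota^0_T\le\iota_T\le\iota^0_T+2n-q$, because $\ker b$ has codimension at most $2n-q$ in $\ker Vb$.

For the last claim take $A=R=O$, $B=I_n$, $S=-I_n$, $Q=2\cos(\pi/T)\,I_n$ and $x(0)=x(T)=0$. The cost is the direct sum of $n$ tridiagonal forms with eigenvalues $2\cos(\pi/T)-2\cos(j\pi/T)\ge0$, $0<j<T$. So the zero trajectory is optimal. Moreover, $\nu(e^{2\pi i\theta})$ equals $n$ when $\cos2\pi\theta>\cos(\pi/T)$ and is zero otherwise. Thus $\rho=n/T$.
\end{proof}

When $\rho=0$ we have $\iota^0_T=0$, and (\ref{kap}) gives the simpler formula $\iota_T=\rank D_T-\rank Y_T+\gamma_T(V,H)$. In general, (\ref{beta}) requires the arguments of some eigenvalues. They can be avoided by joining intervals, in the spirit of doubling algorithms \cite{And78} and of eigenvalue counts for substructures \cite{WW71}. Lemma \ref{lem:ind} makes this possible with no invertibility assumption at any intermediate step.

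\begin{theorem}\label{th:log}
Count exact arithmetic operations and sign tests at unit cost. After a finite preprocessing that depends only on $\Sigma$, for any $T,V,v,H,f$ one can compute $\iota_T$, decide whether Problem \ref{pro} has a solution, and if so compute the optimal cost, in $O(n^3\log2T)$ operations. For one fixed optimal solution, each prescribed sample $w(t)$ is obtained in $O(n^3\log2T+nk)$ operations.
\end{theorem}

\begin{proof}
In the preprocessing, apply Theorem \ref{th:dec} to $\Sigma$ and to $(F,G,O)$. For each, store $A_0^j$, $P_j$ and $(R_jR_j^\top)^\dagger$ for $j\le r$. Store also the matrix that maps $(p(t);p(t+1))$ to $w(t)-\bar w(t)$ in (\ref{par2}), and the number $\iota^0_1=\ind\Pi|_{\ker F\cap\ker G}$. Pseudo-inverses are computed rationally from full-rank factorisations. Ranks and indices of matrices of order $O(n)$ are computed in $O(n^3)$ operations, by Gaussian elimination and by congruence.

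A trajectory of length $T_1+T_2$ with zero end-points is an element of $\cW_{T_1}\times\cW_{T_2}$ whose four end-points lie in the kernel of
\[
V_*\triangleq\mat{I&O&O&O\\O&I&-I&O\\O&O&O&I}.
\]
Lemma \ref{lem:ind} applies to this product space, with $D=\diag\{D_{T_1},D_{T_2}\}$ and with $Y$ and $Z$ formed in the same way. Denoting the resulting function (\ref{gam}) by $\gamma_{T_1,T_2}$, we get
\begin{equation}\label{join}
\iota^0_{T_1+T_2}=\kappa_{T_1}+\kappa_{T_2}+\gamma_{T_1,T_2}(V_*,O).
\end{equation}
The binary expansion of $T$ leads from $1$ to $T$ in at most $2\log_2T$ steps of the form $\tau\mapsto2\tau$ or $\tau\mapsto\tau+1$. At each step we update the powers of the two matrices $\Phi$, form $D_\tau,Y_\tau,Z_\tau$, and obtain $\iota^0_\tau$ and $\kappa_\tau$ from (\ref{join}) and (\ref{kap}). Each step takes $O(n^3)$ operations.

At the end, (\ref{kap}) gives $\iota_T$. Solving (\ref{lin}) and evaluating the cost take $O(n^3)$ more operations. Finally, fix a solution $c$, set $\bar s=0$ and $\bar w=0$, and evaluate (\ref{par1}-\ref{par2}), computing $\Phi^t$ by repeated squaring.
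\end{proof}

\section{Conclusions}

We have solved the time-invariant discrete-time LQ problem with coupled affine end-point constraints for arbitrary symmetric weights and every finite horizon. The nonrecursive description of all optimal solutions by a linear equation in $2n$ unknowns survives the removal of the Riccati, semidefiniteness and horizon assumptions of \cite{FN12}. The only additional condition is the vanishing of the integer (\ref{index}). The operation count in Theorem \ref{th:log} refers to exact arithmetic. We make no claim on bit complexity or floating-point stability, where rank decisions and the growth of $\Phi^T$ would need a separate analysis.

\end{document}
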